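# A Sharp Step-Number Barrier for Kernel Localization in Adams-Based Discovery of Dynamical Systems on Quasi-Uniform Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adams–Bashforth (A-B) and Adams–Moulton (A-M) equations for learning a vector field from trajectory data are in general underdetermined. For equispaced data, Liu and Gu showed under root conditions that the nonuniqueness is confined to exponentially decaying boundary layers. This paper determines how far that result extends to unevenly spaced data. Localization holds on all quasi-uniform grids, with constants depending only on the ratio of the largest to the smallest step, exactly for the $M$-step A-B schemes with $M\le 3$ and the A-M schemes with $2\le M\le 4$. For these schemes we also obtain uniformly conditioned auxiliary systems and, under trace regularity, whole-trajectory error estimates. For every larger $M$, we delete points from an equispaced grid, keeping the step ratio bounded independently of the number of samples, so that a kernel vector concentrates in the interior and is exponentially small at both ends. On such a grid, any auxiliary conditions placed near the endpoints give an exponentially large condition number.

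## 1. Introduction

In the discovery of dynamics, one observes a solution of

$$\dot{\boldsymbol x}(t)=\boldsymbol f(\boldsymbol x(t)),\qquad 0\le t\le T, \tag{1.1}$$

at times $0=t_0<\dots<t_N=T$ and seeks the unknown vector field $\boldsymbol f$ along the trajectory. The observation times are often dictated by the experiment: samples get lost, or are recorded in bursts. It is therefore important to know which properties of a discovery method depend on equal spacing.

Linear multistep methods (LMMs) were combined with neural networks for this problem in [10]. Keller and Du [7] related the stability of the recovery to the roots of the second characteristic polynomial. Du, Gu, Yang and Zhou [2] bounded the grid error through the condition number of a system augmented by auxiliary conditions. Zhu, Wu and Tang [14] replaced these conditions by analyticity assumptions. All three analyses use a constant step.

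On a general grid, the $M$-step Adams equations for a component $f$ of $\boldsymbol f$, with corresponding state component $x$, are

$$x(t_n)-x(t_{n-1})=\int_{t_{n-1}}^{t_n}(\Pi_n f)(t)\,dt,\qquad M\le n\le N. \tag{1.2}$$

Here $\Pi_n f$ is the polynomial interpolating the unknown values of $f$ at $t_{n-M},\dots,t_{n-1}$ for A-B, and also at $t_n$ for A-M. Two solutions of (1.2) differ by a kernel vector $d$. For equispaced grids, Liu and Gu [8] proved estimates of the form

$$|d_i|\le C\big(\theta^i E_0+\theta^{N-i}E_T\big),\qquad 0<\theta<1, \tag{1.3}$$

where $E_0$ and $E_T$ are the sums of the moduli of the first $M$ and the last $M$ entries of $d$. The terminal term is absent in their A-B estimate. Their hypotheses are root conditions, which they verify for A-B with $M\le6$ and A-M with $2\le M\le5$. Estimate (1.3) explains why discovery without auxiliary conditions is accurate away from the endpoints, and it underlies their non-auxiliary trajectory bounds.

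We call a scheme *robustly localized* if, for every $\Gamma\ge1$, (1.3) holds on all grids whose largest step is at most $\Gamma$ times the smallest, with $C$ and $\theta$ depending only on the scheme and $\Gamma$. Our main result (Theorem 4.4) is that, for $M\ge 1$,

$$\text{A-B is robustly localized}\iff M\le3,\qquad \text{A-M is robustly localized}\iff 2\le M\le4 .$$

The negative half is a construction (Theorem 4.3). For each A-B scheme with $M\ge4$ and each A-M scheme with $M\ge5$, we sample the first part of the trajectory in long bursts and the second part in short bursts. The step ratio depends only on the scheme, and there is a kernel vector with

$$d_{i_0}=1,\qquad |d_i|\le C\theta^{|i-i_0|},\qquad i_0=\lfloor N/2\rfloor .$$

Thus the endpoint data are exponentially small while the interior ambiguity is of order one. This applies in particular to four schemes for which localization on equispaced grids is established in [8].

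The positive half (Theorem 3.6) puts no restriction on the size of $\Gamma$. It also shows that a single terminal value controls the right boundary layer of the A-M schemes concerned. Since the coefficients vary from row to row, there is no characteristic polynomial. For A-M schemes we replace the root condition by a maximum principle for second divided differences.

The nearest analogue in the forward problem is the theory of zero-stability on variable grids [1, 3, 12]. That theory concerns the coefficients of the states, which are constant for Adams methods, so it does not detect the barrier above. We borrow three ideas. Polytope norms were used for variable-step stability in [4]. The passage from the absence of bounded solutions to exponential estimates follows the principle of Sacker and Sell [11]. Creating a localized mode at the junction of two periodic structures is familiar from [13]. The forms needed here are proved below.

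Section 2 fixes the notation. Section 3 proves localization for the six good schemes, and Section 4 constructs the counterexamples. Section 5 derives trajectory estimates, Section 6 gives an explicit example, and Section 7 concludes.

## 2. Preliminaries and notation

### 2.1. Sampling grids

Write $h_n=t_n-t_{n-1}$ and $h=\max_n h_n$. The *ratio* of a grid is $\sup_n h_n/\inf_n h_n$. In the proofs we also use half-infinite and bi-infinite grids of finite ratio. Divided differences of a sequence $d$ are denoted by $d[t_n,\dots,t_{n-j}]$, and we abbreviate

$$s_n=d[t_n,t_{n-1}],\qquad q_n=d[t_n,t_{n-1},t_{n-2}].$$

### 2.2. The variable-step discovery system

Put $\nu=0$ for A-B and $\nu=1$ for A-M. The order of the scheme is $p=M+\nu$, and the unknowns have indices $0,\dots,N-1+\nu$. The discovery matrix $B$ is given by the standard variable-step Adams weights [5, Section III.5]:

$$(Bd)_n=\frac1{h_n}\int_{t_{n-1}}^{t_n}\Pi_nd\,dt=\sum_{m=1-\nu}^M\beta_{n,m}d_{n-m}. \tag{2.1}$$

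The weights sum to one, depend continuously on the steps, and are invariant under dilation of the grid. Hence they are bounded on grids of ratio at most $\Gamma$.

No node lies in $(t_{n-1},t_n)$, so every Lagrange basis polynomial has constant sign there. Every weight in (2.1) is therefore nonzero, and $Bd=0$ is a recurrence of order $p-1$ that can be solved both forward and backward. We call its solutions *kernel sequences*.

### 2.3. The auxiliary formulation

We prescribe the first $M-1$ values and, for A-M, the last value. This gives a square matrix $A$ with

$$(Ad)_\ell=\begin{cases}d_\ell,&0\le \ell\le M-2,\\ (Bd)_{\ell+1},&M-1\le\ell\le N-1,\\ d_N,&\ell=N\ \text{(A-M only)}.\end{cases} \tag{2.2}$$

For A-B this is the placement used in [2]. For A-M, one condition has been moved to the terminal end. That the placement affects stability is pointed out in [2, 7].

## 3. Kernel localization on quasi-uniform grids

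We first exclude bounded kernel sequences that satisfy the homogeneous auxiliary conditions. A compactness argument then gives the exponential estimate. Whenever an index $n$ is fixed, we write

$$(z,a,b,c)=(h_{n-2},h_{n-1},h_n,h_{n+1}),\qquad S=a+b,\qquad r=c/b .$$

### 3.1. Adams–Bashforth schemes

**Lemma 3.1.** *Consider an A-B scheme with $M\le3$ on a grid of finite ratio that is infinite to the left. Every bounded kernel sequence vanishes.*

*Proof.* The case $M=1$ is trivial. For $M=2$ the recurrence is $d_n=\frac r{2+r}d_{n-1}$, which is a uniform contraction.

For $M=3$, set $y_n=-d_n/h_{n+1}$ and $\eta=(2c+3b)/(6S)$, so that $0<\eta\le\frac12+\frac r3$. The equation $(Bd)_{n+1}=0$ reads $y_n=\frac12s_n+\eta(s_n-s_{n-1})$, and by definition $ry_n=y_{n-1}-s_n$. With $\Lambda=1+\eta r+r/2$, these relations give

$$\begin{aligned}\Lambda s_n&=\eta r\,s_{n-1}+y_{n-1},\\ \Lambda y_n&=-\eta s_{n-1}+(\tfrac12+\eta)y_{n-1},\\ \Lambda(y_n-\tfrac12s_n)&=-\eta(1+\tfrac r2)s_{n-1}+\eta y_{n-1}.\end{aligned}$$

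The unit ball of the norm $\|(s,y)\|=\max\{|s|,|y|,|y-s/2|\}$ has vertices $\pm(1,1)$, $\pm(0,1)$ and $\pm(-1,\frac12)$. At these vertices the right-hand sides equal, up to sign,

$$\big(1+\eta r,\ \tfrac12,\ -\tfrac{\eta r}2\big),\qquad\big(1,\ \tfrac12+\eta,\ \eta\big),\qquad\big(\tfrac12-\eta r,\ \tfrac14+\tfrac{3\eta}2,\ \tfrac{\eta(3+r)}2\big).$$

The bound on $\eta$ implies $\eta(1-r)\le\frac12$, $\eta(\frac32-r)\le\frac34$ and $\eta(3-r)\le2$. All nine numbers therefore have modulus at most $1+\eta r$, and

$$\|(s_n,y_n)\|\le\frac{1+\eta r}{1+\eta r+r/2}\,\|(s_{n-1},y_{n-1})\|.$$

The factor is uniformly less than one. Iterating from $-\infty$ gives $d=0$. ∎

### 3.2. Adams–Moulton schemes

The A-M recurrence is not a contraction. The next lemma exhibits a growing alternating mode on every grid, the counterpart of the instability found in [7] for equal steps.

**Lemma 3.2.** *Let $d$ be a kernel sequence of an A-M scheme with $M\ge2$ on a grid of ratio at most $\Gamma$. If $d[t_n,\dots,t_{n-j}]\ge0$ for $0\le j<M$, then*

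$$|d_{k+1}|\ge\frac{3\Gamma+4}{3\Gamma+2}\,|d_k|\qquad\text{for all }k\ge n\text{ for which }d_{k+1}\text{ is defined}.$$

*Proof.* Let $\omega_j(t)=\prod_{i=0}^{j-1}(t-t_{n-i})$, and let $\lambda_j$ be the mean of $\omega_j/\omega_j(t_{n+1})$ over $[t_n,t_{n+1}]$. Then $1=\lambda_0>\lambda_1>\dots>\lambda_M>0$, and $\lambda_2=(3b+2c)/(6b+6c)$. Write

$$\Pi_{n+1}d=\sum_{j=0}^M\alpha_j\,\omega_j/\omega_j(t_{n+1}).$$

By hypothesis $\alpha_0=d_n,\alpha_1,\dots,\alpha_{M-1}$ are nonnegative. The kernel equation is $\sum_j\lambda_j\alpha_j=0$, so

$$d_{n+1}=\sum_{j=0}^M\alpha_j=-\sum_{j<M}\Big(\frac{\lambda_j}{\lambda_M}-1\Big)\alpha_j\le-\frac{3b+4c}{3b+2c}\,d_n .$$

Moreover, for $j<M$,

$$\omega_j(t_{n+1})\,d[t_{n+1},\dots,t_{n+1-j}]=d_{n+1}-\sum_{i<j}\alpha_i\le0 .$$

Hence $-d$ satisfies the hypothesis at $n+1$, and the claim follows by induction. ∎

We will apply this lemma at a maximum of $q_n$. There the second and third divided differences are nonnegative, so for $M\le4$ only the signs of $d_n$ and $s_n$ remain to be determined. For this purpose define

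$$u_n=-\frac{d_n+cs_n}{c(b+c)},\qquad v_n=-\frac{s_n}{b+c},\qquad Q_n=\frac{3(d_{n-1}+d_n)}{b^2},\qquad Y_n=3q_n-Q_n .$$

These quantities and $q_n$ are unchanged if time is multiplied by a constant and $d$ by its square. From $s_{n+1}=s_n+(b+c)q_{n+1}$ and $d_{n+1}=d_n+cs_{n+1}$ we obtain, for any sequence,

$$d_{n+1}=c(b+c)(q_{n+1}-u_n),\qquad s_{n+1}=(b+c)(q_{n+1}-v_n), \tag{3.1}$$

$$bq_{n+1}+\tfrac c3Y_{n+1}=-\frac{2d_n+cs_n}c=(b+c)(2u_n-v_n), \tag{3.2}$$

$$\tfrac13b^2Q_n=(b+c)\big((b+2c)v_n-2cu_n\big). \tag{3.3}$$

We next express the scheme in these variables. For $M=4$, Newton's formula shows that $\Pi_{n+1}d$ at $t_n+w$ equals the linear interpolant on $[t_n,t_{n+1}]$ minus

$$w(c-w)\Big\{q_{n+1}+d[t_{n+1},\dots,t_{n-2}](w+b)+d[t_{n+1},\dots,t_{n-3}](w+b)(w+S)\Big\}.$$

For $M=3$ the last term is absent, and for $M=2$ the last two are absent. The weight $w(c-w)$ has average $c^2/6$ on $[0,c]$. Normalized to a probability density, it has mean $c/2$ and variance $c^2/20$. Thus $(Bd)_{n+1}=0$ is equivalent to

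$$Q_{n+1}=q_{n+1}+\gamma(q_{n+1}-q_n)-\phi(q_n-q_{n-1}). \tag{3.4}$$

For $M=4$ the coefficients are

$$\gamma=\frac{b+c/2}{S+c}+\frac{\Omega}{(S+c)(z+S+c)},\qquad \phi=\frac{\Omega}{(z+S)(z+S+c)},$$

where

$$\Omega=(b+\tfrac c2)(S+\tfrac c2)+\tfrac{c^2}{20}.$$

For $M=3$, $\gamma$ consists of its first term and $\phi=0$. For $M=2$, $\gamma=\phi=0$.

Since $\Omega\le(b+c/2)(S+c)$ and $\Omega\le S(S+c)+\frac3{10}c^2$, in all three cases

$$0\le\gamma\le2-\frac c{S+c},\qquad 0\le\phi\le1+\frac{r^2}{1+r},\qquad \gamma+\phi\le\Big(1+\frac r2\Big)R_n, \tag{3.5}$$

where

$$R_n=\frac{h_n}{h_{n-1}+h_n}+\max\Big\{1,\frac{2h_n}{h_{n-2}+h_{n-1}+h_n}\Big\}<3 .$$

In the next two lemmas, $2\le M\le4$ and $d$ is a bi-infinite A-M kernel sequence with

$$|q_n|,\ |u_n|,\ |v_n|\le1\qquad\text{for all }n. \tag{3.6}$$

**Lemma 3.3.** *Under (3.6), $|Y_n|<6/R_n$ for all $n$.*

*Proof.* We bound $Y_{n+1}$, scaling so that $S+c=1$. Equation (3.4) gives

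$$Y_{n+1}=(2-\gamma)q_{n+1}+(\gamma+\phi)q_n-\phi q_{n-1}. \tag{3.7}$$

Inserting (3.1) at index $n-1$ into (3.2) gives a second relation,

$$\tfrac13c^2Y_{n+1}=-bc\,q_{n+1}+S(2b+c)(\xi-q_n),\qquad \xi=\frac{2bu_{n-1}+cv_{n-1}}{2b+c}\in[-1,1]. \tag{3.8}$$

Set $\tau=\phi S/\Omega\in[0,1]$ and $\lambda=3\tau/(2S)$. We claim that

$$\lambda bc\le2(2-\gamma),\qquad \lambda S(2b+c)\le\gamma+\phi. \tag{3.9}$$

The first inequality follows from $\lambda bc\le3c/2$ and (3.5). The second is trivial if $\phi=0$. For $M=4$, use $\gamma\ge b+c/2+S\phi$ and $\Omega\ge(b+c/2)(1+S)/2$ to get

$$\gamma+\phi\ge(b+\tfrac c2)\Big(1+\tau\frac{(1+S)^2}{2S}\Big)\ge3\tau(b+\tfrac c2)=\lambda S(2b+c).$$

Now add $\lambda$ times (3.8) to (3.7). By (3.9), the moduli of the coefficients of $q_{n+1},q_n,\xi,q_{n-1}$ sum to at most $2+2\phi$. Hence

$$|Y_{n+1}|\le\frac{2+2\phi}{1+\lambda c^2/3}=\frac{6(S+\tau\Omega)}{3S+\frac32\tau c^2}.$$

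It remains to prove $R_{n+1}(S+\tau\Omega)<3S+\frac32\tau c^2$. Both sides are affine in $\tau$, and the case $\tau=0$ is $R_{n+1}<3$. So it suffices to treat $\tau=1$, that is, to show

$$G:=3-3c+\tfrac32c^2-\Big(\frac c{b+c}+\max\{1,2c\}\Big)\Big(1-c+(b+\tfrac c2)(1-\tfrac c2)+\tfrac{c^2}{20}\Big)>0$$

for $0<c<1$ and $0\le b\le1-c$.

For fixed $c$, the subtracted product has the form $k_0+k_1(b+c)+k_2/(b+c)$ with $k_1>0$. It is therefore convex or increasing in $b$, and only the endpoints need checking. All decimals in the following table are exact.

| $b$ | range of $c$ | $G$ | lower bound for $G$ |
|---|---|---|---|
| $0$ | $c\le\frac12$ | $1-2c+1.9c^2$ | $1-2c+1.9c^2$ |
| $0$ | $c\ge\frac12$ | $2-4.5c+2.7c^2+0.4c^3$ | $2-4.5c+2.7c^2$ |
| $1-c$ | $c\le\frac12$ | $1-3c+3.2c^2-0.3c^3$ | $1-3c+3c^2$ |
| $1-c$ | $c\ge\frac12$ | $3-9c+7.5c^2-0.9c^3$ | $3-8.55c+6.15c^2$ |

The last row uses $c^3\le\frac32c^2-\frac12c$ on $[\frac12,1]$. Each quadratic in the last column has negative discriminant, so $G>0$. ∎

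**Lemma 3.4.** *Under (3.6), $|u_n|<1$ and $|v_n|<1$ for all $n$.*

*Proof.* Since $d$ may be replaced by $-d$, it suffices to exclude $u_n=1$ and $v_n=1$. We first show that either equality implies

$$s_n\le-h_n,\qquad Q_n\ge3. \tag{3.10}$$

If $v_n=1$, this follows from the definition of $v_n$, from (3.3) and from $u_n\le1$.

Suppose that $u_n=1$. Lemma 3.3 gives $Y_{n+1}\le6(b+c)/(b+2c)$, so (3.2) yields

$$-s_n=(b+c)v_n\ge b+2c-\frac{2c(b+c)}{b+2c}\ge b .$$

Inserting the first of these bounds into (3.3) gives $\frac13b^2Q_n\ge(b+2c)^2-4c(b+c)=b^2$. This proves (3.10).

We now show that (3.10) holds at no index. Suppose that it holds at $n+1$. Then

$$\tfrac13b^2Q_n=\tfrac13c^2Q_{n+1}-(b+c)s_{n+1}+b(b+c)q_{n+1}\ge2c^2+bc+b(b+c)q_{n+1}.$$

Substitute $Q_n=3q_n-Y_n$, and use $q_n\ge-1$ and Lemma 3.3. This gives

$$X:=q_{n+1}-q_n+\frac{2r^2}{1+r}\le\frac{-Y_n/3-r(1+q_n)}{1+r}<\frac2{(1+r)R_n}. \tag{3.11}$$

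Let $\psi=\min\{\phi,1\}$. Equation (3.4) can be rearranged as

$$Q_{n+1}=(1-\psi)q_{n+1}+(\gamma+\psi)(q_{n+1}-q_n)-(\phi-\psi)q_n+\phi q_{n-1}.$$

By (3.5), $\phi-\psi\le(\gamma+\psi)r^2/(1+r)$, because the left side is zero unless $\psi=1$. Using (3.6), and then (3.5) and (3.11), we obtain

$$\begin{aligned}Q_{n+1}&\le1+2(\phi-\psi)+(\gamma+\psi)(q_{n+1}-q_n)\\&\le1+(\gamma+\psi)X\le1+\frac{2+r}{1+r}<3 .\end{aligned}$$

This contradicts $Q_{n+1}\ge3$. ∎

**Proposition 3.5.** *Consider an A-M scheme with $2\le M\le4$ on a grid of finite ratio with at least $M+1$ nodes. Let $d$ be a bounded kernel sequence. Assume that its first $M-1$ values vanish if the grid has a first node, and that its last value vanishes if the grid has a last node. Then $d=0$.*

*Proof.* Suppose first that the grid is bi-infinite and $d\ne0$. The supremum over $n$ of $\max\{|q_n|,|u_n|,|v_n|\}$ is finite and positive, and we normalize it to one. Translate the grid and the sequence along indices at which the supremum is approached, and extract a pointwise limit. The limit is a bounded kernel sequence on a grid of finite ratio. It satisfies (3.6), with equality somewhere.

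By Lemma 3.4, equality can occur only for $q$. After a change of sign, $q_{n+1}=1$ for some $n$. Then $d_{n+1}>0$ and $s_{n+1}>0$ by (3.1) and Lemma 3.4. The third divided difference $(q_{n+1}-q_n)/(S+c)$ is nonnegative. Since $M\le4$, Lemma 3.2 shows that the sequence is unbounded, a contradiction.

Suppose next that the grid has a first node $t_0$. If $d_{M-1}=0$, the recurrence gives $d=0$. Otherwise Lemma 3.2 applies to $\pm d$ at index $M-1$. Then $|d_n|$ grows geometrically, which contradicts either boundedness or the terminal condition.

Finally, suppose that the grid has only a last node $t_N$ and that $d\neq0$. Start the recurrence far to the left with the $M$ values $0,\dots,0,1$, and normalize the value at $t_N$ to one. By Lemma 3.2 the resulting values have modulus at most one. Letting the starting point tend to $-\infty$ along a subsequence gives a bounded kernel sequence $d^*$ with $d^*_N=1$. Since $d_N=0$, the sequences $d$ and $d^*$ are linearly independent.

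Extend the grid to the right by equal steps and continue both sequences. On this tail the weights $(\beta_{n,0},\dots,\beta_{n,M})$ are proportional to

$$(5,8,-1),\qquad(9,19,-5,1),\qquad(251,646,-264,106,-19)$$

for $M=2,3,4$. In each case the second entry exceeds the sum of the moduli of the others. By Rouché's theorem, $M-1$ characteristic roots lie in the open unit disk. The kernel sequences that are bounded to the right therefore have codimension at most one. Some nontrivial combination of $d$ and $d^*$ is then bounded on the whole grid, contrary to the first case. ∎

### 3.3. The localization estimate

**Theorem 3.6.** *Consider an A-B scheme with $M\le3$ or an A-M scheme with $2\le M\le4$, and let $\Gamma\ge1$. There are $C>0$ and $\theta\in(0,1)$, depending only on $\Gamma$, with the following property. On every grid of ratio at most $\Gamma$ with $N\ge M$, every vector $e$ satisfies*

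$$|e_i|\le C\Big(\theta^i\sum_{j=0}^{M-2}|e_j|+\theta^{N-i}|e_N|+\sum_{n=M}^N\theta^{|i-n|}|(Be)_n|\Big) \tag{3.12}$$

*for $0\le i\le N-1+\nu$. The term containing $e_N$ is omitted for A-B. Moreover, the matrix $A$ in (2.2) is invertible, and its spectral condition number satisfies $\kappa_2(A)\le C$.*

*Proof.* Scale the steps into $[1,\Gamma]$. We claim that there is an integer $J\ge1$, independent of the grid, of $e$ and of $i$, such that

$$|e_i|\le\tfrac12\max_{|j-i|\le J}|e_j|+J\max_{|\ell-i|\le J}|(Ae)_\ell|. \tag{3.13}$$

If not, choose a counterexample for each $J$, normalized so that the first maximum equals one. Then $|e_i|>\frac12$, and the second maximum is less than $1/J$. Move the index $i$ to zero. Along a subsequence, the index distance to each endpoint is constant or tends to infinity, and the steps and values converge pointwise.

The limit is a nonzero bounded kernel sequence on a grid of ratio at most $\Gamma$. It satisfies the homogeneous auxiliary conditions at each remaining endpoint. For A-M this contradicts Proposition 3.5. For A-B it contradicts Lemma 3.1 if there is no first node, and uniqueness for the forward recurrence otherwise. This proves (3.13).

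Define $\theta$ by $\theta^{-J}=3/2$. Fix $i$, and let $H=\max_k\theta^{|k-i|}|e_k|$. Applying (3.13) at each $k$ gives

$$H\le\tfrac34H+\tfrac32J\max_\ell\theta^{|\ell-i|}|(Ae)_\ell| .$$

Hence $|e_i|\le6J\max_\ell\theta^{|\ell-i|}|(Ae)_\ell|$, which implies (3.12). It also shows that $A$ is invertible with $|(A^{-1})_{i\ell}|\le6J\theta^{|i-\ell|}$. The absolute row and column sums of both $A$ and $A^{-1}$ are thus uniformly bounded, and so is $\kappa_2(A)$. ∎

For $Be=0$, estimate (3.12) implies (1.3). In the A-M case it uses only $M$ endpoint values, which is the least possible number because the kernel has dimension $M$.

## 4. Loss of localization for larger step numbers

Throughout this section, the scheme is A-B with $M\ge4$ or A-M with $M\ge5$, except in the final classification. We find two periodic grids with different numbers of growing modes and then join them.

### 4.1. Periodic grids

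Suppose that $h_{n+K}=h_n$ for all $n$. The shift $(d_n)\mapsto(d_{n+K})$ is an invertible map of the $(p-1)$-dimensional space of kernel sequences. Its eigenvalues $\mu_1,\dots,\mu_{p-1}$ are the *multipliers* of the grid.

Group the values into blocks $\mathbf d_j=(d_{jK},\dots,d_{jK+K-1})^\top$. The equations with $n=jK,\dots,jK+K-1$ then read $\sum_{l\ge0}B_l\mathbf d_{j-l}=0$, and

$$F(\zeta):=\det\sum_{l\ge0}B_l\zeta^l=C_0\,\zeta^{1-\nu}\prod_{i=1}^{p-1}(1-\mu_i\zeta),\qquad C_0\ne0. \tag{4.1}$$

To see this, consider first A-M. The block $B_0$ is triangular and invertible, so $F(\zeta)=\det B_0\cdot\det(I-\zeta\mathcal C)$, where $\mathcal C$ is the block companion matrix. Bi-infinite solutions correspond to the orbits of $\mathcal C$ in the sum of its generalized eigenspaces for nonzero eigenvalues. Those eigenvalues are therefore the multipliers, with multiplicities. For A-B, replace equation $jK$ by equation $jK+K$. This divides the first row by $\zeta$ and makes the leading block invertible, so the same argument applies.

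We use the *burst grids*

$$t_{jK+i}=j+i\varepsilon,\qquad j\in\mathbb Z,\quad0\le i<K,$$

with small $\varepsilon>0$. For a given stencil, let $\Pi^{(j)}$ denote interpolation at its nodes in burst $j$, and let $V_j$ be the monic polynomial whose zeros are its remaining nodes. Comparing values at the nodes gives

$$\Pi_nd=\sum_jV_j\,\Pi^{(j)}(d/V_j), \tag{4.2}$$

where the sum runs over the bursts that meet the stencil. Row $i$ of the matrix in (4.1), for $0\le i<K$, is obtained by evaluating $(Bd)_i$ when the data on burst $-l$ are $\zeta^l$ times the data on burst $0$.

### 4.2. Long and short bursts

Set $k_*=\lceil(M-1-\nu)/2\rceil$. Our assumption on $M$ is exactly that $k_*\ge2$.

**Lemma 4.1.** *For $K=M$ and all sufficiently small $\varepsilon$, the polynomial $F$ has at least $k_*$ zeros in $|\zeta|<1$.*

*Proof.* Represent the data on burst $0$ by the polynomial $y$ of degree less than $M$ with $y(i)=d_i$. Put

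$$a_l(y)=y[M-1,\dots,M-1-l].$$

The corresponding divided difference of $d$ on burst $-1$ is $\zeta\varepsilon^{-l}a_l(y)$. Below, $O(\cdot)$ denotes a linear functional of $y$ of the indicated size.

For $1\le i<M$, the stencil of row $i$ consists of the first $i+\nu$ nodes of burst $0$ and the last $M-i$ nodes of burst $-1$. We average the two terms of (4.2) over $[(i-1)\varepsilon,i\varepsilon]$.

Since $V_0=1+O(\varepsilon)$ on $[0,M\varepsilon]$, the term $j=0$ contributes $I_i(y)+O(\varepsilon)$. Here $I_i(y)$ is the integral over $[i-1,i]$ of the interpolant of $y$ at $0,\dots,i+\nu-1$.

For the term $j=-1$, Newton's formula and the Leibniz rule for divided differences give, on the same interval,

$$\Pi^{(-1)}(d/V_{-1})=\zeta\varepsilon^{-(M-1-i)}\big(\pm a_{M-1-i}(y)+O(\varepsilon)\big).$$

The factor $V_{-1}$ has constant sign there, and its mean is a nonzero constant times $\varepsilon^{i+\nu}$. Thus row $i$ equals

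$$I_i(y)+O(\varepsilon)+\zeta\varepsilon^{2i+\nu+1-M}\big(c_i\,a_{M-1-i}(y)+O(\varepsilon)\big),\qquad c_i\neq0 .$$

In the same way, row $0$ equals

$$O(1)+\zeta\varepsilon^{1-M}\big(c_0\,a_{M-1}(y)+O(\varepsilon)\big),\qquad c_0=\int_{-1}^0(-t)^\nu(t+1)^{M-1}dt\ne0 .$$

After multiplication by nonzero factors independent of $\zeta$, the rows converge as $\varepsilon\to0$ to

$$\zeta a_{M-1-i}\quad(i<k_*),\qquad I_{k_*}+c_*\zeta a_{M-1-k_*},\qquad I_i\quad(i>k_*).$$

Here $c_*\ne0$ if $M-1-\nu$ is even, and $c_*=0$ otherwise. The limiting determinant is $\zeta^{k_*}(\Delta_{k_*}+c_*\zeta\Delta_{k_*+1})$, where $\Delta_k$ is the determinant of the functionals $a_{M-1},\dots,a_{M-k},I_k,\dots,I_{M-1}$.

We claim that $\Delta_k\ne0$ whenever $2k\ge M-\nu$. Suppose that these functionals annihilate $y$. Then $\deg y\le M-1-k\le k+\nu-1$. The interpolation in $I_i$ is therefore exact for $i\ge k$, so $y$ has integral zero on $M-k$ disjoint open intervals. It has a zero in each of them, and hence $y=0$.

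If $M-1-\nu$ is odd, the claim gives $\Delta_{k_*}\ne0$. If it is even, the claim gives $c_*\Delta_{k_*+1}\ne0$. In both cases the limit is a nonzero polynomial divisible by $\zeta^{k_*}$, and Hurwitz's theorem completes the proof. ∎

**Lemma 4.2.** *For $K=2+\nu$ and all sufficiently small $\varepsilon$, the polynomial $F$ has fewer than $k_*$ zeros in $|\zeta|\le1$.*

*Proof.* Write $M=mK+\ell$ with $0\le\ell<K$. This time use the coordinates

$$b_l=d[t_{K-1},\dots,t_{K-1-l}],\qquad 0\le l<K.$$

By (4.2), the interpolants depend on these coordinates with uniformly bounded coefficients, for $\zeta$ in any bounded set. They converge to Hermite interpolants as $\varepsilon\to0$.

For A-B, row $1$ is therefore $b_0+O(\varepsilon)$. For A-M, the trapezoidal rule shows that rows $1$ and $2$ are

$$b_0-\tfrac32\varepsilon b_1+O(\varepsilon^2),\qquad b_0-\tfrac12\varepsilon b_1+O(\varepsilon^2).$$

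After invertible row operations independent of $\zeta$, rows $1,\dots,K-1$ thus converge to $b_0,\dots,b_{K-2}$. Up to sign, the limiting determinant $F_0$ is the coefficient of $b_{K-1}$ in the limit of row $0$.

That limit is the integral over $[-1,0]$ of the Hermite interpolant with node polynomial

$$\pi(t)=t^\nu(t+m+1)^\ell\prod_{j=1}^m(t+j)^K .$$

The coordinate $b_{K-1}$ enters only at the nodes of multiplicity $K$. Consequently

$$F_0(\zeta)=\sum_{j=1}^mw_j\zeta^j,\qquad w_j=\frac1{\pi_j}\int_{-1}^0\frac{\pi(t)}{t+j}\,dt,\qquad\pi_j=\lim_{t\to-j}\frac{\pi(t)}{(t+j)^K}.$$

Each $w_j$ is nonzero because its integrand has constant sign.

If $m\ge2$, then

$$|\pi_1|=m^\ell((m-1)!)^K,\qquad|\pi_m|=m^\nu((m-1)!)^K,$$

and $(t+1)/(t+m)<1/m$ on $(-1,0)$. Hence $|w_m/w_1|<m^{\ell-\nu-1}\le1$. The product of the nonzero roots of $F_0$ has modulus $|w_1/w_m|>1$, so at least one root lies outside the closed unit disk.

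For every $m\ge1$, it follows that $F_0$ has at most $\max\{1,m-1\}$ zeros in the closed unit disk. Hurwitz's theorem on a slightly larger disk gives the same bound for $F$.

For A-B we have $k_*=m\ge2$. For A-M we have $k_*\ge2$ and $k_*\ge M/2-1>m-1$. In both cases $k_*>\max\{1,m-1\}$. ∎

### 4.3. Interior layers

**Theorem 4.3.** *Consider an A-B scheme with $M\ge4$ or an A-M scheme with $M\ge5$. There are an integer $L$ and constants $C>0$ and $\theta\in(0,1)$, depending only on the scheme, such that the following statements hold.*

*(i) For every $N\ge M$ there is a grid $0=t_0<\dots<t_N=T$ of ratio at most $L$, obtained by deleting points from an equispaced grid, with a vector $d\in\operatorname{Ker}B$ satisfying*

$$d_{i_0}=1,\qquad|d_i|\le C\theta^{|i-i_0|},\qquad i_0=\lfloor N/2\rfloor .$$

*(ii) On this grid, let $\tilde A$ be any square matrix obtained by appending to $B$ rows that vanish in the columns $N/4<i<3N/4$. Then $\tilde A$ is singular or $\kappa_2(\tilde A)\ge C^{-1}\theta^{-N/4}$.*

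*(iii) There is a periodic grid of ratio at most $L$ with a multiplier of modulus one, and hence with a nonzero bounded bi-infinite kernel sequence.*

*Proof.* Choose $L>M$ so large that Lemmas 4.1 and 4.2 apply with $\varepsilon=1/L$, and dilate both grids by $L$. They then consist of the integers congruent modulo $L$ to $0,\dots,M-1$ and to $0,\dots,1+\nu$, respectively.

Let $n_+$ be the number of multipliers with $|\mu|>1$ on the first grid. Let $n_-$ be the number with $|\mu|\ge1$ on the second. By (4.1) and the two lemmas, $n_+>n_-$.

Use the first grid for $t<0$ and the second for $t\ge0$. All steps of the joined grid lie in $[1,L]$, and its real kernel sequences form a space of dimension $p-1$. Those that decay exponentially to the left form a subspace of dimension $n_+$. Those that decay exponentially to the right form a subspace of dimension $p-1-n_-$. These dimensions add up to more than $p-1$, so some nonzero kernel sequence decays exponentially in both directions.

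Normalize one of its nonzero entries to one. Take a window of $N+1$ nodes in which this entry has index $i_0$, and map the window affinely onto $[0,T]$. This proves (i).

For (ii), let $\tilde d$ agree with $d$ for $N/4<i<3N/4$ and vanish elsewhere. The appended rows annihilate $\tilde d$, so

$$\|\tilde A\tilde d\|_2=\|B(\tilde d-d)\|_2\le C\theta^{N/4},\qquad\|\tilde d\|_2\ge1 .$$

Each row of $B$ has $p$ nonzero entries that sum to one. Hence $\|\tilde A\|_2\ge p^{-1/2}$, and (ii) follows after enlarging $C$.

For (iii), regard both step sequences as having period $M(2+\nu)$. This raises their multipliers to positive integer powers and leaves $n_\pm$ unchanged. Interpolate linearly between the two step sequences. The steps stay in $[1,L]$, and the multipliers vary continuously. If no multiplier ever had modulus one, we would have $n_+=n_-$. Some grid on the path therefore has such a multiplier, and the real or imaginary part of an associated eigensequence is nonzero and bounded. ∎

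Combining the two halves gives the classification.

**Theorem 4.4.** *Let $M\ge1$. The $M$-step A-B scheme is robustly localized if and only if $M\le3$. The $M$-step A-M scheme is robustly localized if and only if $2\le M\le4$.*

*Proof.* Sufficiency follows from Theorem 3.6. For the one-step A-M scheme, $d_n=(-1)^n$ is a kernel sequence on every grid and violates (1.3) for large $N$. In the remaining cases, Theorem 4.3(i) gives $d_{i_0}=1$ with $E_0+E_T=O(\theta^{N/2})$ at a fixed grid ratio. ∎

## 5. Whole-trajectory generalization

Theorem 3.6 allows the argument of [8], which combines grid bounds with a sampling inequality [9], to be carried out on unevenly spaced data. For a learned scalar function $\hat f$, put $g_h(t)=\hat f(\boldsymbol x(t))-f(\boldsymbol x(t))$ and

$$\hat E_0=\sum_{j=0}^{M-2}|g_h(t_j)|,\qquad\hat E_T=\nu|g_h(T)| .$$

**Corollary 5.1.** *Let the scheme and the grid be as in Theorem 3.6, and let $x\in C^{p+1}[0,T]$. Suppose that the values $\hat f(\boldsymbol x(t_i))$ solve (1.2) exactly. Then*

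$$|g_h(t_i)|\le C\big(\theta^i\hat E_0+\theta^{N-i}\hat E_T+h^p\big),\qquad0\le i\le N-1+\nu. \tag{5.1}$$

*If also $g_h\in W^{p,1}(0,T)$, then for $0\le\delta<T/2$,*

$$\int_\delta^{T-\delta}|g_h|\,dt\le C\Big(h\theta^{\delta/h}(\hat E_0+\hat E_T)+h^p+h^p|g_h|_{W^{p,1}(0,T)}\Big). \tag{5.2}$$

*The constant $C$ depends only on $\Gamma$, $T$ and $\|x^{(p+1)}\|_\infty$.*

*Proof.* Let $e_i=g_h(t_i)$. Then $(Be)_n$ is the mean of $\dot x-\Pi_n\dot x$ over $[t_{n-1},t_n]$, which is $O(h^p)$. Thus (3.12) gives (5.1).

Each grid cell lies in an interval $I\subset[0,T]$ of length at most $ph$ that contains $p$ consecutive nodes carrying unknowns. Compare $g_h$ with its Taylor polynomial of degree $p-1$ on $I$, and bound that polynomial by its values at these nodes. This gives

$$\int_I|g_h|\,dt\le C\Big(h\sum_i|e_i|+h^p\int_I|g_h^{(p)}|\,dt\Big),$$

where the sum is over the $p$ nodes. The intervals have bounded overlap. For cells meeting $[\delta,T-\delta]$, the nodes used satisfy $\min\{i,N-i\}\ge\delta/h-p$. Summing over these cells and applying (5.1) proves (5.2). ∎

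In particular, bounded endpoint errors and a bounded trace seminorm give order $p$ on fixed interior intervals. Endpoint values accurate to $O(h^p)$ give order $p$ at every involved node, with no regularity assumption on $\hat f$.

For the schemes of Section 4, (5.1) fails already for $\dot x=1$. Adding $\theta^{-N/2}d$ from Theorem 4.3(i) to the exact grid values gives a zero-residual solution with bounded endpoint errors and an exponentially large interior error. This solution varies on the scale of the grid, so it does not contradict bounds that assume a uniformly bounded trace seminorm.

## 6. A numerical example

Theorem 4.3 does not quantify $L$. For the first A-B scheme beyond the barrier, one small determinant gives an explicit ratio at which localization fails.

Take the four-step A-B scheme with steps repeating as $1,1,1,H$. For a $4$-periodic sequence, the equations $(Bd)_n=0$ with $n=1,\dots,4$ form a system $P(H)(d_0,d_1,d_2,d_3)^\top=0$.

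The matrix $P(1)$ is the circulant generated by the classical weights $(55,-59,37,-9)/24$, with $55/24$ on the diagonal. Its determinant is $1765/54>0$. Integrating the Lagrange polynomials for $H=20$ gives

$$P(20)=\frac1{110880}\begin{pmatrix}119067&-564270&1236840&-680757\\-64834&175060&-4340&4994\\52437&-159720&218190&-27\\-44721600&142111200&-151166400&53887680\end{pmatrix},$$

with $\det P(20)\approx-115.5$. By continuity, for some $H\in(1,20)$ there is a nonzero $4$-periodic kernel sequence. On an equispaced grid, the kernel sequences of the same scheme decay at the geometric rate of about $0.6338$ per step [8].

## 7. Conclusion

Among the Adams schemes with $M\ge1$, exactly six retain boundary localization on all quasi-uniform grids: A-B with one to three steps and A-M with two to four steps. The highest orders available with this property are therefore three for A-B and five for A-M. At every larger step number, a pattern of missing samples with bounded gaps creates an interior layer, and no auxiliary conditions near the endpoints give a uniformly conditioned system.

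Our constants depend on the grid ratio, and the compactness argument does not say how. We have also not determined the smallest ratio at which each higher-order scheme fails, or what happens for randomly chosen sampling times.
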